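# Rotation Versus Extrapolation: An Unbounded Alignment Gap in Continuous-Time Guidance for Gaussian Latents and Weak Random Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) improves prompt alignment but inflates latent norms, which led Jin et al. (2025) to propose guidance by rotation. We ask whether a better weight schedule, followed by a rescaling of the output, could do equally well. We prove that it cannot in the following model. The latent is standard Gaussian in dimension $d\to\infty$, scores are exact, and time is continuous. The prompt log-likelihood is a sufficiently small multiple of a random polynomial whose degrees have weights $a_1,\dots,a_P$, with $a_1>0$.

Two results hold simultaneously for all nonnegative schedules whose trajectories stay within a fixed multiple of the typical radius. First, an increase of the schedule that turns the sample by an angle $\phi$ multiplies its norm by at least $\sec\phi$, asymptotically. Second, the alignment of the rescaled sample is at most $C_0(\log P)^{3/2}\max_p a_p$, with $C_0$ absolute. In contrast, the small-angle form of Angle Domain Guidance, with the stochastic sampler and a large constant weight, reaches alignment $\sqrt2\,(\sum_{p\ge2}a_p^2)^{1/2}-\varepsilon$ and nearly preserves the norm. For equal weights, the two differ by a factor of order at least $\sqrt P/(\log P)^{3/2}$.

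## 1 Introduction

Classifier-free guidance (Ho & Salimans, 2021) steers a diffusion model by extrapolating from its unconditional prediction through its conditional prediction. Large weights improve alignment but oversaturate the image. Jin et al. (2025) traced this distortion to growth of the latent norm and proved an outward-displacement theorem for Gaussian mixtures. Since latents are approximately Gaussian, and thus lie near a sphere, they proposed Angle Domain Guidance (ADG) and argued that linear guidance is inherently limited.

Their analysis leaves this central claim open. It does not exclude a well-chosen time-varying or adaptive weight, and it gives no alignment guarantee for rotation. It also leaves a simple objection unanswered: if the norm is too large, one could rescale the final latent.

We settle these questions for continuous-time sampling with a Gaussian latent and a weak random polynomial prompt. For nonnegative schedules with bounded trajectories, we first show that norm amplification is unavoidable (Theorem 3.1). Our main result is that amplification also damages the *direction* of the sample (Theorem 3.2). Up to logarithms, the rescaled output of CFG has alignment at most the $\ell_\infty$ norm of the degree weights. Stochastic small-angle rotation attains at least the $\ell_2$ norm of the nonlinear weights (Theorem 4.1), so the gap is unbounded.

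The bounds for CFG come from a positivity property. Extrapolation only adds gradients, so its iterates are polynomials with nonnegative coefficients in the underlying Gaussian variables. Correlation inequalities then control all schedules at once.

## 2 Background

### 2.1 Conditional Diffusion Model

The unconditional latent law is $\mathcal N(0,I_d)$. Fix $P\ge2$ and weights $a=(a_1,\dots,a_P)\ge0$ with $a_1,a_P>0$. Let $G^{(p)}$ be independent tensors of order $p$ with independent standard Gaussian entries. Define

$$H=\sum_{p=1}^PH_p,\qquad H_p(x)=a_p\,d^{-(p-1)/2}\langle G^{(p)},x^{\otimes p}\rangle,\qquad \xi(q)=\sum_pa_p^2q^p .$$

Thus $H$ is the isotropic Gaussian field with covariance $d\,\xi(\langle x,x'\rangle/d)$, known as the mixed $p$-spin Hamiltonian. The weight $a_p$ measures how strongly the prompt depends on interactions among $p$ coordinates.

To obtain a bounded likelihood, fix any $K\ge2$. Put $\tilde H(x)=\varphi(\|x\|^2/d)H(x)$, where $\varphi$ is a fixed smooth, compactly supported function equal to $1$ on $[0,(K+3)^2]$. The prompt $c$ has likelihood

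$$p(c\mid x)\propto\exp(\kappa\tilde H(x)),$$

where the strength $\kappa>0$ is small but independent of $d$. The *alignment* of a sample is its normalized log-likelihood after rescaling to the typical radius:

$$\mathcal A(x)=d^{-1}H\big(\sqrt d\,x/\|x\|\big).$$

"With high probability" (w.h.p.) refers to the prompt and the sampling noise, as $d\to\infty$ with all other parameters fixed.

We use the time $\tau=\bar\alpha_t$ of the variance-preserving diffusion, which runs from $0$ to $1$ during sampling. Write $m=\sqrt\tau\,x_t$ and

$$F_\tau(m)=\kappa^{-1}\log\mathbb E_Z\exp\big(\kappa\tilde H(m+\sqrt{1-\tau}\,Z)\big),\qquad Z\sim\mathcal N(0,I_d).$$

The unconditional posterior is $\mathcal N(m,(1-\tau)I_d)$, so the exact predictions are

$$\hat x_0^{(\emptyset)}=m,\qquad \hat x_0^{(c)}=m+\kappa(1-\tau)\nabla F_\tau(m).\tag{1}$$

Given a prediction $\hat x_0$, the reverse SDE and the probability-flow ODE are

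$$dm=\frac{\hat x_0-m}{1-\tau}\,d\tau+dB_\tau,\qquad dx_t=\frac{\hat x_0-m}{2\sqrt\tau(1-\tau)}\,d\tau .$$

### 2.2 Classifier-Free Guidance

CFG uses $\hat x_0=\hat x_0^{(\emptyset)}+\omega(\tau)(\hat x_0^{(c)}-\hat x_0^{(\emptyset)})$. Both samplers then take the form

$$y_\tau=Y_\tau+\int_0^\tau\lambda(s)\,\nabla F_s(\theta(s)y_s)\,ds\tag{2}$$

and output $y_1$, with the following identifications.

| Sampler | $y_\tau$ | $Y_\tau$ | $\theta(\tau)$ | $\lambda(\tau)$ |
|---|---|---|---|---|
| SDE | $m$ | Brownian motion $B_\tau$ | $1$ | $\kappa\omega(\tau)$ |
| ODE | $x_t$ | initial noise $Z$ | $\sqrt\tau$ | $\kappa\omega(\tau)/(2\sqrt\tau)$ |

A *schedule* is any measurable $\omega\ge0$ for which $\lambda$ is integrable. It is *$K$-bounded* if $\|y_\tau\|\le K\sqrt d$ for all $\tau$. Equation (2) is solved path by path, and our bounds hold simultaneously for all $K$-bounded schedules. The schedule may therefore depend on the state, the prompt, the dimension and even the future noise.

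## 3 Revisiting Classifier-Free Guidance

### 3.1 Norm Amplification in CFG

**Theorem 3.1 (Secant law).** *There is $\kappa_0(a,K)>0$ such that, for $\kappa\le\kappa_0$, $\varepsilon>0$ and either sampler, the following holds w.h.p. For all $K$-bounded schedules $\omega\le\omega'$, the outputs $x,x'$ obtained from the same noise satisfy*

$$\|x'\|^2\ge\|x\|^2+\|x'-x\|^2-\varepsilon d,\qquad \|x'-x\|\ge\Big(a_1\int_0^1(\lambda'-\lambda)-\varepsilon\Big)\sqrt d.\tag{3}$$

*Moreover, $\|x'\|\cos\angle(x,x')\ge\|x\|-\varepsilon\sqrt d$.*

Taking $\omega\equiv1$ compares CFG with exact conditional sampling. Wherever in time the extra guidance is placed, the squared norm grows by at least the squared displacement.

### 3.2 Loss of Alignment in CFG

**Theorem 3.2 (Alignment ceiling).** *There is an absolute constant $C_0$ with the following property. For all $a$ and $K$ there is $\kappa_0(a,K)>0$ such that, for $\kappa\le\kappa_0$ and either sampler, w.h.p. the output $x$ of every $K$-bounded schedule satisfies*

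$$\mathcal A(x)\le C_0(\log P)^{3/2}\,\|a\|_\infty .$$

The ceiling does not depend on $K$, so tolerating more amplification does not lift it. We derive the theorem from a statement about discrete iterations.

**Proposition 3.3.** *Fix $n$ and numbers $b_k\ge1$, $\lambda_k\ge0$. Let*

$$x_{k+1}=b_kx_k+\lambda_k\nabla H(x_k)+w_k,\qquad 0\le k<n,\tag{4}$$

*where $x_0,w_0,\dots,w_{n-1}$ are independent centered isotropic Gaussian vectors, independent of $H$. Their coordinate variances are fixed, and that of $x_0$ is positive. Then, with $C_1$ absolute,*

$$\mathcal A(x_n)\le C_1(\log P)^{3/2}\|a\|_\infty+C(a)\Big(\sum_k\lambda_k^2\Big)^{1/2}+o_{\mathbb P}(1).$$

We outline the proof, which is given in Appendix D. The alignment decomposes as $\sum_pa_pe_p$, where each $e_p$ is a sum of nonnegative contributions from the steps. Two effects limit these contributions.

- While the log-radius grows by $\delta$ near the typical shell, the vector $(e_p)$ gains only $O(\sqrt\delta)$ in $\ell_2$. Alignment already gained produces an outward gradient, which extrapolation must follow.
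- At log-distance $\delta$ from the shell, the gradient is dominated by degrees whose total squared weight is $O(\|a\|_\infty^2\log P/\delta)$. The other degrees gain almost nothing.

By Cauchy–Schwarz, each dyadic range of $\delta$ contributes $O(\|a\|_\infty\sqrt{\log P})$, and there are $O(\log P)$ relevant ranges.

## 4 Angle-Domain Guidance Sampling

### 4.1 Motivation

The loss above occurs because guidance drives the radius. Rotation should avoid it. If $\gamma$ is the angle between the two predictions, ADG uses

$$\cos(\gamma_\omega)\,\hat x_0^{(c)}+\frac{\sin\gamma_\omega}{\sin\gamma}\Big(\hat x_0^{(c)}-\mathrm{proj}_{\hat x_0^{(\emptyset)}}\hat x_0^{(c)}\Big),\qquad\gamma_\omega=\min\{(\omega-1)\gamma,\pi/3\}.$$

### 4.2 Methodology

We analyze the small-angle form of this rule, without the cap:

$$\hat x_{0,\omega}=\hat x_0^{(c)}+(\omega-1)\Big(\hat x_0^{(c)}-\mathrm{proj}_{\hat x_0^{(\emptyset)}}\hat x_0^{(c)}\Big).\tag{5}$$

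By (1), the added term is orthogonal to the state, so it acts as an infinitesimal rotation. It uses the same two predictions as CFG.

**Theorem 4.1 (Alignment by rotation).** *For all $a$, $K$ and $\varepsilon>0$ there are $\kappa_0,\lambda_0>0$ with the following property. If $\kappa\le\kappa_0$ and $\omega$ is a constant with $\kappa(\omega-1)\ge\lambda_0$, then w.h.p. the output $x$ of the SDE sampler with rule (5) satisfies $\big|\|x\|^2/d-1\big|\le\varepsilon$ and*

$$\mathcal A(x)\ge\int_0^1\sqrt{\xi''(q)}\,dq-\varepsilon\ \ge\ \sqrt2\Big(\sum_{p\ge2}a_p^2\Big)^{1/2}-\varepsilon .$$

The proof, in Appendix E, adapts ideas of Subag (2021) and Sellke (2023).

This value is nearly optimal among stable algorithms. Huang & Sellke (2023, Theorem 1 and Corollary 1.8) consider maps from the coefficients to the ball of radius $\sqrt d$ with a dimension-free Lipschitz constant. They show that w.h.p. such a map cannot make $(H-H_1)/d$ exceed $\int_0^1\sqrt{\xi''}+\varepsilon$. The linear term adds at most $a_1+o(1)$.

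Theorems 3.2 and 4.1 give the separation.

**Corollary 4.2.** *Let $a_p=P^{-1/2}$ for all $p\le P$, and fix $K$. For sufficiently small $\kappa$ and a sufficiently large constant weight, w.h.p. the SDE sampler with rule (5) has alignment at least $0.9$, while every $K$-bounded CFG schedule, with either sampler, has alignment at most $C_0(\log P)^{3/2}/\sqrt P$.*

## 5 Discussion

In this model the radius determines which components of the prompt the sampler responds to. Once extrapolation leaves the typical shell, a few components dominate the gradient, and a final rescaling cannot recover the others.

The results have several restrictions.

- **The model is idealized.** The threshold $\kappa_0$ is dimension-free but may be exponentially small in $P$, so the weights in Theorem 4.1 are large. We make no claim about trained networks.
- **Some schedules are not covered.** We exclude negative weights and trajectories that leave the ball of radius $K\sqrt d$, beyond which the cutoff can matter.
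- **Theorem 4.1 concerns rule (5) with the SDE.** It does not cover capped ADG or the ODE.
- **Theorem 3.2 concerns continuous time.** The step-size term in Proposition 3.3 is needed. For $a_p=P^{-1/2}$, formula (11) shows that the single step $Z+P^{-1}\nabla H(Z)$ has limiting alignment at least $0.3$.

## 6 Conclusion

For Gaussian latents and weak random polynomial prompts, continuous-time CFG with bounded trajectories must amplify the norm in order to turn the sample. Its rescaled output is limited, up to logarithms, by the largest single degree weight. Stochastic small-angle rotation nearly preserves the norm and exceeds this limit by an arbitrarily large factor.

## References

- Ben Arous, G., Dembo, A., and Guionnet, A. Cugliandolo–Kurchan equations for dynamics of spin-glasses. *Probab. Theory Related Fields*, 2006.
- Ben Arous, G. and Guionnet, A. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields*, 1997.
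- Cao, R., Wu, Y., and Chandramoorthy, N. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- Chidambaram, M., Gatmiry, K., Chen, S., Lee, H., and Lu, J. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- Fan, W., et al. CFG-Zero\*: Improved classifier-free guidance for flow matching models. Preprint, 2025.
- Griffiths, R. B. Correlations in Ising ferromagnets. I. *J. Math. Phys.*, 1967.
- Ho, J. and Salimans, T. Classifier-free diffusion guidance. NeurIPS Workshop, 2021.
- Huang, B. and Sellke, M. Algorithmic threshold for multi-species spherical spin glasses. arXiv:2303.12172, 2023.
- Jin, C., Xiao, Z., Liu, C., and Gu, Y. Angle domain guidance: Latent diffusion requires rotation rather than extrapolation. ICML, 2025.
- Peng, J. and Ma, Z. Classifier-free guidance in flow matching: Non-autonomous potentials, overshoot, and posterior-mean control. arXiv:2609.24287, 2026.
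- Sadat, S., Hilliges, O., and Weber, R. M. Eliminating oversaturation and artifacts of high guidance scales in diffusion models. ICLR, 2025.
- Sellke, M. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956, 2023.
- Subag, E. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- Wu, Y., Chen, M., Li, Z., Wang, M., and Wei, Y. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. ICML, 2024.
- Zilberstein, N., et al. A geometric analysis of density and amplitude coupling in classifier-free guidance. arXiv:2612.05170, 2026.

## A Related Work

### A.1 Theoretical Analyses of Classifier-Free Guidance

**Comparison to Jin et al. (2025).** For a surface class of a Gaussian mixture, they show that constant-weight CFG moves the sample along an outward normal. Theorem 3.1 uses the same coupling by a common seed. In a different model, it bounds the norm itself and covers adaptive schedules and both samplers. Their paper has no counterpart to Theorem 3.2.

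**Comparison to other analyses.** Wu et al. (2024) study confidence and diversity in Gaussian mixtures. Chidambaram et al. (2024) prove concentration near the edge of a class. Cao et al. (2026) study whether samples remain near the target support, and Peng & Ma (2026) analyze overshoot. To our knowledge, no earlier result separates rotation from all bounded-trajectory schedules in terms of the alignment of the rescaled output.

### A.2 Improvements to Classifier-Free Guidance

**Comparison to projected guidance.** Rule (5) is not a new algorithm. Sadat et al. (2025) project against the conditional prediction, and Fan et al. (2025) apply the algebraic form of (5) to velocities. Zilberstein et al. (2026) combine two projections, prove exact density control for Gaussian data, and note the second-order growth of the guided prediction within a step. Our results concern the norm and alignment of the final sample.

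### A.3 Spin-Glass Dynamics

**Comparison to Subag (2021) and Sellke (2023).** Subag attains $\int_0^1\sqrt{\xi''}$ by following Hessian eigenvectors on growing spheres. Sellke analyzes Langevin dynamics through a local Ornstein–Uhlenbeck approximation. Appendix E uses both ideas. The correlation and response functions in Appendix D are standard in mean-field dynamics (Ben Arous et al., 2006), and (7) is an elementary Gaussian analogue of the inequalities of Griffiths (1967). The new step is to derive the secant law and the $\ell_\infty$ ceiling from them.

## B Preliminary Estimates

Constants $C$ may depend on $a$ and $K$, but not on $d$, $\kappa$ or the schedule. The symbol $\lesssim$ hides absolute constants. Tensors carry the injective norm.

**Lemma B.1.** *For each $\varepsilon>0$ there is $\eta>0$ such that the following hold w.h.p.*

*(a) Every tensor obtained from $G^{(p)}$ by tracing out $j\ge0$ disjoint pairs of indices has norm at most $2P\,d^{(j+1)/2}$.*

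*(b) $\max_{\|x\|=\sqrt d}H_p(x)\lesssim a_p\,d\sqrt{\log P}$ for all $p$.*

*(c) For all $\|x\|\le2\sqrt d$, at least $\eta d$ eigenvalues of $\nabla^2H(x)$ exceed $2\sqrt{\xi''(\|x\|^2/d)}-\varepsilon$.*

*Proof.* A standard Gaussian tensor of order $p\ge1$ has expected norm at most $p\sqrt d$, by Sudakov–Fernique comparison with $\sum_{i\le p}\langle g_i,u_i\rangle$ for independent Gaussian vectors $g_i$. A traced tensor has independent $\mathcal N(0,d^j)$ entries. Gaussian concentration gives (a).

On the unit sphere, the canonical metric of $\langle G^{(p)},u^{\otimes p}\rangle$ is at most $\min(2,\sqrt p\,\|u-u'\|)$. Dudley's bound and concentration give (b).

Part (c) follows the argument of Subag (2021, Lemma 3). For fixed $x$, the Hessian restricted to $x^\perp$ is a GOE matrix with off-diagonal variance $\xi''(\|x\|^2/d)/d$. A fixed deviation from the semicircle law has probability $e^{-\Omega(d^2)}$ (Ben Arous & Guionnet, 1997). By (a), the Hessian is $C/\sqrt d$-Lipschitz on the ball. A union bound over a net of size $e^{O(d)}$ and eigenvalue interlacing finish the proof. ∎

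On event (a), and on any ball of radius $O(\sqrt d)$,

$$\|\nabla^k\Delta^jH\|\le Cd^{1-k/2-j/2}.$$

In particular $\|\nabla^k\tilde H\|\le Cd^{1-k/2}$ everywhere for $k\le3$. We always take $\kappa$ small enough that $\kappa C\le1/2$ for this constant.

**Lemma B.2.** *On event (a) the following hold.*

*(i) Everywhere, $|F_\tau|\le Cd$, $\|\nabla F_\tau\|\le C\sqrt d$ and $\|\nabla^2F_\tau\|\le C$. The Hessian is $C/\sqrt d$-Lipschitz, and*

$$\|\nabla F_\tau-\nabla F_{\tau'}\|\le C\sqrt d\,\big|\sqrt{1-\tau}-\sqrt{1-\tau'}\big|.$$

*(ii) We have $F_0(0)\ge-C\sqrt d$. For $\|m\|\le K\sqrt d$ and $k=1,2$,*

$$\|\nabla^kF_\tau(m)-\nabla^kH(m)\|\le C(\kappa+d^{-1/2})\,d^{1-k/2}.$$

*Proof.* The bound on $F_\tau$ is immediate. Put $s=1-\tau$. The gradient $\nabla F_\tau(m)$ is the mean of $\nabla\tilde H$ under the posterior, whose density is proportional to $\exp(\kappa\tilde H(x)-\|x-m\|^2/2s)$.

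Let $Z_r$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-|r-r'|}I$. The solution of

$$X_r=m+\sqrt s\,Z_r+\kappa s\int_0^re^{-(r-v)}\nabla\tilde H(X_v)\,dv\tag{6}$$

is a Langevin diffusion for this posterior. Synchronously coupled solutions contract at rate at least $1/2$. Hence $f_r(m)=\mathbb E\nabla\tilde H(X_r)$ is within $Ce^{-r/2}\sqrt d$ of $\nabla F_\tau(m)$.

The derivative $D_r=\partial X_r/\partial m$ solves

$$D_r=I+\kappa s\int_0^re^{-(r-v)}\nabla^2\tilde H(X_v)D_v\,dv.$$

The integral operator has norm at most $1/2$. Therefore $\|D_r\|\le2$, $\|D_r-I\|\le C\kappa$, and $D_r$ is $C/\sqrt d$-Lipschitz in $m$. It follows that $Df_r=\mathbb E[\nabla^2\tilde H(X_r)D_r]$ is bounded and $C/\sqrt d$-Lipschitz, uniformly in $r$, and so converges to $\nabla^2F_\tau$. Subtracting (6) at two values $s,s'$ similarly gives $\mathbb E\|X_r-X_r'\|\le C\sqrt d\,|\sqrt s-\sqrt{s'}|$. This proves (i).

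By (6), $\|X_r-m-\sqrt sZ_r\|\le C\kappa\sqrt d$. Thus $\nabla^kF_\tau(m)$ is within $C\kappa d^{1-k/2}$ of $\mathbb E\nabla^k\tilde H(m+\sqrt sZ)$. Removing the cutoff costs an exponentially small error, and

$$\mathbb EH(m+\sqrt sZ)=H(m)+\sum_{j\ge1}\frac{(s/2)^j}{j!}\Delta^jH(m).$$

The bounds on $\Delta^jH$ give the approximation in (ii). With Jensen's inequality they also give $F_0(0)\ge\mathbb E\tilde H(Z)\ge-C\sqrt d$. ∎

For polynomials in independent standard Gaussian variables, write $f\succeq g$ if $f-g$ has nonnegative coefficients. Vectors and matrices are compared entrywise. A standard Gaussian variable $\zeta$ satisfies $\mathbb E\zeta^{i+j}\ge\mathbb E\zeta^i\,\mathbb E\zeta^j\ge0$. Expanding into monomials gives

$$f,g\succeq0\quad\Longrightarrow\quad\mathbb E[fg]\ge\mathbb Ef\;\mathbb Eg\ge0.\tag{7}$$

Also, directly from the definition of $H$,

$$u'\succeq u\succeq0\quad\Longrightarrow\quad\nabla H(u')\succeq\nabla H(u)\succeq a_1G^{(1)}.\tag{8}$$

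A *positive scheme* is a finite sequence of random vectors. Each is a nonnegative linear combination of gradients $\nabla H$ at earlier vectors and of vectors from a finite list of independent standard Gaussian noise vectors. The length and coefficients do not depend on $d$. Every vector $u$ in such a scheme satisfies $u\succeq0$. Iteration (4) is an example.

**Lemma B.3.** *For vectors $u,u'$ of a positive scheme, $\langle u,u'\rangle/d$ and $\langle u,\nabla H_p(u')\rangle/d$ have bounded moments and variance $O(1/d)$. The same holds for $d^{-1}\operatorname{tr}(\partial x_i/\partial x_j)$ in (4).*

*Proof.* Let $M$ be $1$ plus $d^{-1/2}$ times the sum of the norms of all Gaussian tensors and noise vectors. Its moments are bounded in $d$.

After dividing all vectors by $\sqrt d$, the scheme is a fixed composition of sums and of the multilinear maps $G^{(p)}/\sqrt d$. So $\|u\|/\sqrt d$ and the Jacobian norms are at most $\mathrm{poly}(M)$. The injective norm is at most the Euclidean norm of the entries. Hence each listed quantity has gradient at most $\mathrm{poly}(M)/\sqrt d$ with respect to all Gaussian entries. Apply the Gaussian Poincaré inequality. ∎

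## C Proof of Theorem 3.1

We first fix $\Lambda<\infty$. We prove (3) at every terminal time $\tau_*\le1$, with the integral taken over $[0,\tau_*]$, for schedules that are $K$-bounded on that interval and satisfy $\int_0^{\tau_*}\lambda'\le\Lambda$.

**Step 1: finitely many discretizations.** Choose $0=t_0\le\dots\le t_n=\tau_*$ so that $t+\int_0^t\lambda'$ has equal increments. Let $\tau_k$ be the smallest positive multiple of $1/n$ that is at least $t_k$. Let $\lambda_k\le\lambda'_k$ be the integrals of $\lambda,\lambda'$ over $[t_k,t_{k+1}]$, rounded down to multiples of $n^{-2}$. Define

$$\bar y_k=Y_{\tau_k}+\sum_{j<k}\lambda_j\nabla F_{\tau_j}(\theta(\tau_j)\bar y_j),$$

and define $\bar y'_k$ likewise.

W.h.p. $Y$ oscillates by at most $C_\Lambda\sqrt{d/n}$ on every interval of length $(2+\Lambda)/n$. The functions $\theta$ and $\nabla F$ are $1/2$-Hölder in time, and $\nabla F$ is bounded and Lipschitz in space. Grönwall's inequality gives

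$$\max_k\|\bar y_k-y_{t_k}\|\le C_\Lambda\sqrt{d/n},$$

and the same for $y'$, simultaneously for all the schedules considered. The parameters $(\tau_k,\lambda_k,\lambda_k')_k$ range over a finite set independent of $d$.

**Step 2: a positive approximation of the score.** To estimate $\nabla F_\tau(m)$, solve (6) up to time $r$ by left Riemann sums of mesh $h$. Then average $\nabla\tilde H$ at the endpoint over $\ell$ independent runs. Uniformly in $\tau$ and $m$, the root-mean-square error is at most

$$\big(Ce^{-r/2}+C_r\sqrt h+C\ell^{-1/2}\big)\sqrt d .$$

Substitute this estimator in Step 1. Use fresh noise at each step, shared by the two trajectories.

Fix $\delta\in(0,1)$. Choose $n$ large, and then choose $r,h,\ell$. By Grönwall's and Markov's inequalities and a union bound over the finite parameter set, all resulting iterates $\hat y_k,\hat y_k'$ are within $\delta\sqrt d$ of $y_{t_k},y'_{t_k}$, with probability at least $1-\delta-o(1)$.

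W.h.p. the finitely many values of $Z$ used have norm at most $1.5\sqrt d$. For $K$-bounded schedules, every gradient is then evaluated within radius $(K+3)\sqrt d$. So the iterates do not change if we replace $\tilde H$ by $H$, and we make this replacement. Values of $B$ and $Z$ on a grid are nonnegative combinations of independent Gaussian vectors. The result is therefore a positive scheme.

**Step 3: comparison.** Apply (8) inductively, through the inner iterations and then the outer ones. This gives

$$\hat y_n\succeq0,\qquad\hat y_n'-\hat y_n\succeq a_1\sum_k(\lambda'_k-\lambda_k)\,G^{(1)}\succeq0 .$$

By (7),

$$\mathbb E\langle\hat y'_n-\hat y_n,\hat y_n\rangle\ge0,\qquad\mathbb E\|\hat y_n'-\hat y_n\|^2\ge a_1^2\Big(\sum_k(\lambda_k'-\lambda_k)\Big)^2d .$$

By Lemma B.3, these inequalities hold without expectations up to $o_{\mathbb P}(d)$, simultaneously over the finite parameter set. Since $\delta$ is arbitrary and $n$ can be arbitrarily large, (3) follows under the constraint $\int\lambda'\le\Lambda$.

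**Step 4: removing the constraint.** Take $\Lambda_*=(K+3)/a_1$. The zero schedule has trajectory $Y$, which w.h.p. stays within radius $2\sqrt d$. Suppose a $K$-bounded schedule reached $\int_0^{\tau_*}\lambda=\Lambda_*$. Comparison with the zero schedule would give $\|y_{\tau_*}-Y_{\tau_*}\|>(K+2)\sqrt d$, which is impossible. Hence w.h.p. every $K$-bounded schedule satisfies $\int_0^1\lambda\le\Lambda_*$, and (3) holds in general.

Finally, we may assume $\varepsilon\le1/2$. Comparison with the zero schedule gives $\|x\|\ge\sqrt d/2$. The first inequality in (3) says $\langle x',x\rangle\ge\|x\|^2-\varepsilon d/2$. Dividing by $\|x\|$ proves the angle bound. ∎

## D Proofs of Proposition 3.3 and Theorem 3.2

### D.1 Proof of Proposition 3.3

For $i\ge j$ let $J_{ij}=\partial x_i/\partial x_j$. Define

$$Q_{ij}=\tfrac1d\mathbb E\langle x_i,x_j\rangle,\qquad r_j=\sqrt{Q_{jj}},\qquad\Gamma_{ij}=\tfrac1d\mathbb E\operatorname{tr}J_{ij}.$$

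Put $R_{ij}=\lambda_j\Gamma_{i,j+1}$ for $j<i$, and $R_{ij}=0$ otherwise. These quantities are nonnegative and bounded in $d$. It suffices to prove the result along subsequences on which they converge, and we use the same letters for the limits.

**Step 1: correlation dominates response.** We claim that, for $i>j$,

$$\Gamma_{ij}\ge\Gamma_{i,j+1}\ge1,\qquad Q_{ij}\ge\Gamma_{ij}\,r_j^2.\tag{9}$$

The first part follows from $J_{ii}=I$ and

$$J_{ij}=J_{i,j+1}\big(b_jI+\lambda_j\nabla^2H(x_j)\big)\succeq J_{i,j+1}.$$

For the second, write $x_i=\Psi(x_j)$. The map $\Psi$ has nonnegative coefficients as a polynomial in its argument and the Gaussian variables. Let $x^\circ$ be $x_j$ with its first coordinate set to zero. Keeping only the terms of $\Psi_1$ that are linear in that coordinate gives $x_{i,1}\succeq x_{j,1}\,\partial_1\Psi_1(x^\circ)$. By (7),

$$\mathbb E[x_{i,1}x_{j,1}]\ge\mathbb E[x_{j,1}^2]\;\mathbb E[\partial_1\Psi_1(x^\circ)].$$

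As in Lemma B.3, $\|D\Psi(x_j)-D\Psi(x^\circ)\|\le\mathrm{poly}(M)|x_{j,1}|/\sqrt d$. The coordinates are exchangeable, so this error has expectation $o(1)$, and the three expectations above converge to $Q_{ij}$, $r_j^2$ and $\Gamma_{ij}$. This proves (9).

In particular $Q_{ij}\ge r_j^2$ for $i\ge j$. By Cauchy–Schwarz, $0<r_0\le\dots\le r_n$.

**Step 2: integration by parts.** We claim that, in probability and in mean,

$$\tfrac1d\langle x_i,\nabla H_p(x_k)\rangle\to a_p^2\Big[p\sum_jR_{ij}Q_{kj}^{p-1}+p(p-1)\sum_jR_{kj}Q_{kj}^{p-2}Q_{ij}\Big].\tag{10}$$

Write $H_p=\sum_\alpha G_\alpha\Phi_\alpha$, so that $\sum_\alpha\Phi_\alpha(x)\Phi_\alpha(x')=d\,a_p^2q^p$ with $q=\langle x,x'\rangle/d$. Differentiating this identity gives

$$\sum_\alpha\nabla\Phi_\alpha(x')\nabla\Phi_\alpha(x)^\top=a_p^2pq^{p-1}I+E_1,$$

$$\sum_\alpha\nabla\Phi_\alpha(x')\big(\nabla^2\Phi_\alpha(x)u\big)^\top=a_p^2p(p-1)q^{p-2}\frac{\langle u,x'\rangle}d\,I+E_2 .$$

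At the iterates, $E_1$ and $E_2$ have rank at most two and norm at most $\mathrm{poly}(M)$. The chain rule gives

$$\frac{\partial x_i}{\partial G_\alpha}=\sum_{j<i}\lambda_jJ_{i,j+1}\nabla\Phi_\alpha(x_j).$$

Now apply Gaussian integration by parts to $d^{-1}\sum_\alpha G_\alpha\langle x_i,\nabla\Phi_\alpha(x_k)\rangle$. Differentiating $x_i$ produces the first sum in (10), and differentiating $x_k$ produces the second. The terms $E_1,E_2$ contribute $O(1/d)$. Lemma B.3 lets us replace overlaps and normalized traces by their limits, and gives concentration of the left side. This proves (10).

**Step 3: decomposition of the alignment.** Put $\nu_j=R_{nj}/r_n$ and $z_j=Q_{nj}/r_n\in[0,r_j]$. For a set $I\subseteq\{0,\dots,n-1\}$ of steps, define

$$e_p(I)=a_p\,p\sum_{j\in I}\nu_jz_j^{p-1}\ge0,$$

and write $e_p$ when $I$ contains all steps. Use (10) with $i=k=n$ and the identity $\langle x,\nabla H_p(x)\rangle=pH_p(x)$. By homogeneity,

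$$\tfrac1dH_p\big(\sqrt d\,x_n/\|x_n\|\big)\to a_pe_p,\qquad\mathcal A(x_n)\to\sum_pa_pe_p.\tag{11}$$

Lemma B.1(b) then gives $e_p\lesssim\sqrt{\log P}$.

We also need two bounds on $\nu$:

$$\nu_j\le\frac{\lambda_j}{r_j},\qquad\chi(r):=\sum_{j:\,r_j\ge r}\nu_j\le\frac{2P}{a_pr^{p-1}}\quad\text{whenever }a_p>0.\tag{12}$$

The first follows from (9) and $Q_{nj}\le r_nr_j$. For the second, let $k$ be the first step with $r_k\ge r$, and use (10) with $i=n$. Its right side is at least $a_p^2p\,r_k^{2(p-1)}r_n\chi(r)$. By Lemma B.1(a), the limit of its left side is at most $2Pa_pp\,r_nr_k^{p-1}$.

**Step 4: gaining alignment forces the radius to grow.** Let $I$ consist of the steps with $\log r_j$ in a subinterval of $[-1,1]$ of length $\delta$. Writing $\|\lambda\|_2^2=\sum_k\lambda_k^2$, we claim that

$$\Big(\sum_pe_p(I)^2\Big)^{1/2}\lesssim\sqrt\delta+C(a)\|\lambda\|_2.\tag{13}$$

The steps in $I$ are consecutive. Let $I'$ be $I$ without its last element. By (12), that element contributes at most $C(a)\|\lambda\|_2$.

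Since $x_{k+1}\succeq x_k+\lambda_k\nabla H(x_k)$, relations (7), (9) and (10) give

$$r_{k+1}^2-r_k^2\ge2\lambda_k\sum_pa_p^2p^2\sum_{j<k}\lambda_jQ_{kj}^{p-1}.$$

Sum over $k\in I'$, discard the terms with $j\notin I'$, and add the diagonal terms. This yields

$$\sum_pa_p^2p^2\sum_{j,k\in I'}\lambda_j\lambda_kQ_{jk}^{p-1}\lesssim\delta+C(a)\|\lambda\|_2^2 .$$

The matrix $(Q_{jk}-z_jz_k)$ is a Schur complement of the Gram matrix $Q$, so it is positive semidefinite. By the binomial formula and the Schur product theorem, so is $(Q_{jk}^{p-1}-z_j^{p-1}z_k^{p-1})$. The inner sum above is therefore at least $(\sum_{j\in I'}\lambda_jz_j^{p-1})^2$. Since $\nu_j\lesssim\lambda_j$ on $I$, (13) follows.

**Step 5: few degrees matter away from the shell.** Let $t=e^s$ with $0<|s|\le1$. Put $I_t=\{j:r_j\ge t\}$ if $t>1$, and $I_t=\{j:r_j\le t\}$ if $t<1$. Let the degree $q$ maximize $a_qt^q$, call the maximum $U$, and set

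$$S_t=\{p:\|a\|_\infty t^p>P^{-4}U\}.$$

We claim that

$$\sum_{p\in S_t}a_p\lesssim\frac{\|a\|_\infty\log P}{|s|},\qquad\sum_{p\notin S_t}a_pe_p(I_t)\le2\|a\|_\infty.\tag{14}$$

We have $a_p\le\min(\|a\|_\infty,Ut^{-p})$. On $S_t$, the numbers $Ut^{-p}$ form a geometric progression bounded by $P^4\|a\|_\infty$. So the first sum is at most $\|a\|_\infty\sum_{i\ge0}\min(1,P^4e^{-|s|i})$, which gives the first bound.

Now let $p\notin S_t$, so that $t^{p-q}<1$. If $t>1$, then $p<q$, and (12) applied to degree $q$ gives

$$\sum_{j\in I_t}\nu_jr_j^{p-1}=t^{p-1}\chi(t)+\int_t^\infty(p-1)r^{p-2}\chi(r)\,dr\le\frac{2P^2t^p}U .$$

If $t<1$, then $p>q$, and the sum is at most $\int_0^t(p-1)r^{p-2}\chi(r)\,dr\le2P^2t^p/U$. In both cases $e_p(I_t)\le2P^3a_pt^p/U\le2/P$. This proves (14).

**Step 6: summation.** Let $b=\lceil\log_2P\rceil$, and partition the steps according to $\log r_j$. We omit the errors $C(a)\|\lambda\|_2$ coming from (13).

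- The block $|\log r_j|\le2^{-b}$ contributes $\lesssim\|a\|_2P^{-1/2}\le\|a\|_\infty$ to (11), by (13) and Cauchy–Schwarz.
- Consider one of the $2b$ blocks $\pm\log r_j\in(\delta,2\delta]$, where $\delta=2^{-b},\dots,1/2$. Take $t=e^{\pm\delta}$. By (14), $\sum_{p\in S_t}a_p^2\lesssim\|a\|_\infty^2\log P/\delta$. Use (13) for degrees in $S_t$ and (14) for the rest. The block contributes $\lesssim\|a\|_\infty\sqrt{\log P}$.
- For the two blocks $\pm\log r_j>1$, take $t=e^{\pm1}$. Use (14), together with $e_p\lesssim\sqrt{\log P}$ on $S_t$. Each contributes $\lesssim\|a\|_\infty(\log P)^{3/2}$.

Adding these contributions proves the proposition. ∎

### D.2 Proof of Theorem 3.2

By Step 4 of Appendix C, w.h.p. every $K$-bounded schedule satisfies $\int_0^1\lambda\le\Lambda_*$, where $\Lambda_*$ does not depend on $\kappa$. Use the discretization in Step 1 of that appendix with $\tau_*=1$ and $\lambda'=\lambda$, replacing $\nabla F$ by $\nabla\tilde H$. Lemma B.2(ii), applied along the true trajectory, and Grönwall's inequality give

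$$\max_k\|\bar y_k-y_{t_k}\|\le C\big(n^{-1/2}+\kappa+d^{-1/2}\big)\sqrt d .$$

For large $n$ and small $\kappa$ the cutoff is inactive, so we may replace $\tilde H$ by $H$. Then $x_k=\theta(\tau_k)\bar y_k$ has the form (4), with $b_k=\theta(\tau_{k+1})/\theta(\tau_k)$ and step sizes at most $(1+\Lambda_*)/n$.

Proposition 3.3 holds simultaneously for the finitely many parameter choices, with step-size error at most $C/\sqrt n$. Since $x_n\succeq Y_1$, we have $\|x_n\|\ge\sqrt d/2$ w.h.p. Hence $|\mathcal A(y_1)-\mathcal A(x_n)|\le C\|y_1-x_n\|/\sqrt d$. Choose $n$ and $\kappa_0$ so that the errors total at most $\|a\|_\infty$, and absorb this into $C_0$. ∎

## E Proof of Theorem 4.1

Condition on a prompt satisfying Lemma B.1. It suffices to prove the result with $C\varepsilon$ in place of $\varepsilon$, for small $\varepsilon$. Put $\lambda=\kappa(\omega-1)$ and $\sigma(\tau)=\sqrt{\xi''(\tau)}$. Define the tangential gradient

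$$g_\tau(m)=\nabla F_\tau(m)-\mu m,\qquad\mu=\frac{\langle m,\nabla F_\tau(m)\rangle}{\|m\|^2},$$

with $\mu=0$ at the origin. The sampler is

$$dm=(\kappa\nabla F_\tau+\lambda g_\tau)\,d\tau+dB.$$

Its drift is bounded, so it has a solution that is unique in law.

**Step 1: norm and alignment identities.** Since $g_\tau(m)\perp m$,

$$d\|m\|^2=\big(d+2\kappa\langle m,\nabla F_\tau\rangle\big)d\tau+2\langle m,dB\rangle .$$

Stopping at radius $2\sqrt d$ and using Doob's inequality, we find that w.h.p.

$$\sup_\tau\big|\|m_\tau\|^2/d-\tau\big|\le C\kappa.\tag{15}$$

The heat equation gives $\partial_\tau F+\frac12\Delta F+\frac\kappa2\|\nabla F\|^2=0$. Put $V(\tau)=\lambda\|g_\tau(m_\tau)\|^2/d$. By Itô's formula,

$$\frac{\tilde H(m_1)-F_0(0)}d=\int_0^1\Big(V(\tau)+\frac{\kappa\|\nabla F_\tau(m_\tau)\|^2}{2d}\Big)d\tau+o_{\mathbb P}(1).$$

By Lemma B.2 and (15), w.h.p.

$$\int_0^1V\le C,\qquad\mathcal A(m_1)\ge\int_0^1V-C\kappa.\tag{16}$$

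**Step 2: a spectral estimate.** Fix $\tau\in[\varepsilon,1-\varepsilon]$ and a state $m$ with $|\|m\|^2/d-\tau|\le C\kappa$. Let $A=\nabla^2F_\tau(m)-\mu I$. For small $\kappa$ and large $d$, Lemmas B.1 and B.2 and the bound $|\Delta H|\le C\sqrt d$ give two facts:

- $\operatorname{tr}\nabla^2F_\tau(m)\le\varepsilon d$;
- at least $\eta d$ eigenvalues of $\nabla^2F_\tau(m)$ exceed $2\sigma(\tau)-2\varepsilon$.

For $T>0$ define

$$\psi(u)=\int_0^Tu^2e^{2ru}\,dr=\frac u2\big(e^{2Tu}-1\big)\ge\max\Big(0,-\frac u2-\frac1T\Big).$$

Choose $T\ge2/\varepsilon$ with $\eta\,\psi(\varepsilon)\ge\sigma(1)$. Then

$$d^{-1}\operatorname{tr}\psi(A)\ge\sigma(\tau)-3\varepsilon.\tag{17}$$

Indeed, if $\mu\ge2\sigma(\tau)-3\varepsilon$, the linear lower bound on $\psi$ gives (17). Otherwise $A$ has $\eta d$ eigenvalues above $\varepsilon$, and these alone give (17).

**Step 3: linearization.** Fix $L$, condition on $m_\tau=m$ as in Step 2, and suppose $V(\tau)\le L$. In this step, implicit constants may depend on $\varepsilon,T,L$, but not on $\lambda,\kappa,d$. Take $\lambda\ge2T/\varepsilon$. For $0\le r\le T$ set

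$$z(r)=\sqrt\lambda\,(m_{\tau+r/\lambda}-m),\qquad v(r)=\sqrt\lambda\,g_{\tau+r/\lambda}(m_{\tau+r/\lambda}).$$

For a standard Brownian motion $W$ independent of the past,

$$z(r)=\int_0^rv+W_r+O\big(\sqrt{d/\lambda}\big).$$

Let $J=Dg_\tau(m)=A-m\nabla\mu^\top$. While the state stays within $\sqrt{\varepsilon d}/4$ of $m$, Lemma B.2(i) and Taylor's theorem give

$$v(r)=v(0)+Jz(r)+O\Big(\frac{\|z(r)\|^2}{\sqrt{\lambda d}}+\sqrt{d/\lambda}\Big).$$

In this region the quadratic term is $O(\|z(r)\|)$. W.h.p. $\sup_{r\le T}\|W_r\|\le2\sqrt{Td}$, and Grönwall's inequality then gives $\|z\|=O(\sqrt d)$. For large $\lambda$, the state therefore never leaves the region.

A second application of Grönwall's inequality gives $\|v(T)-\bar v(T)\|=O(\sqrt{d/\lambda})$, where

$$d\bar v=J\bar v\,dr+J\,dW,\qquad\bar v(0)=v(0).$$

The vector $\bar v(T)$ is Gaussian, with mean of norm $O(\sqrt d)$. Its covariance has operator norm $O(1)$ and trace $\int_0^T\|e^{rJ}J\|_{\rm HS}^2\,dr$. The matrix $J-A$ has rank one and norm $O(1)$, so Duhamel's formula gives $\|e^{rJ}J-e^{rA}A\|_{\rm HS}=O(1)$. The trace is thus $\operatorname{tr}\psi(A)+O(\sqrt d)$.

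By (17) and Chebyshev's inequality, for large $\lambda$,

$$V(\tau+T/\lambda)\ge\sigma(\tau)-4\varepsilon\tag{18}$$

with conditional probability $1-o(1)$, uniformly in $\tau$ and $m$.

**Step 4: integration.** By (16), the times with $V(\tau)>L$ have measure at most $C/L$ w.h.p. By (15) and Fubini's theorem, the other times in $[\varepsilon,1-\varepsilon]$ at which (18) fails have measure $o_{\mathbb P}(1)$. Take $L=1/\varepsilon$, and then take $\lambda_0$ large enough for Step 3. W.h.p.

$$\int_0^1V\ge\int_0^1\sigma-C\varepsilon .$$

Together with (15) and (16), this proves the norm bound and the first alignment bound.

Finally, Minkowski's integral inequality gives

$$\int_0^1\sqrt{\xi''}\ge\Big(\sum_{p\ge2}a_p^2\Big(\int_0^1\sqrt{p(p-1)}\,q^{p/2-1}dq\Big)^2\Big)^{1/2}=2\Big(\sum_{p\ge2}\frac{p-1}p\,a_p^2\Big)^{1/2}\ge\sqrt2\Big(\sum_{p\ge2}a_p^2\Big)^{1/2}.\qquad∎$$
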